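# A short proof of the normal approximation for the multivariate inverse Gaussian distribution, with an application to kernel smoothing on half-spaces

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper gives a short proof of the theorem of Belzile, Desgagné, Genest and Ouimet that bounds the distance between a multivariate inverse Gaussian (MIG) distribution and the Gaussian distribution with matching first two moments. After one change of variables, the Kullback–Leibler divergence becomes a Gaussian expectation of three terms. Two are odd, and the third is bounded by a square. No truncation, series expansion, tail estimate or moment formula for the MIG distribution is needed, and the constant is explicit. The same change of variables reduces the asymptotic normality of the MIG kernel density estimator to dominated convergence, under weaker assumptions than before.

## 1. Introduction

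### 1.1 Overview of the literature

The inverse Gaussian (IG) distribution is a standard model for positive, right-skewed data. Minami (2003) extended it to half-spaces of $\mathbb R^d$. Belzile, Desgagné, Genest and Ouimet (2022), hereafter BDGO, measured how close this MIG distribution is to a Gaussian one. If its mean is proportional to $\mu$ and its scale matrix to $\omega$, their Theorem 2.4 bounds the Hellinger distance, and five other metrics, by an unspecified multiple of $\sqrt{\omega/\mu}$. They also used the MIG density as a smoothing kernel, as Scaillet (2004) had done with the IG density. Their Theorem 3.5 states that the resulting estimator is asymptotically normal.

Both proofs start from a local limit theorem, that is, a series for the log-ratio of the two densities on a bulk region. For the Hellinger bound, an inequality of Carter (2002) separates the bulk from its complement. The complement is handled by union bounds and Chebyshev's inequality. The leading term of the series is handled by Minami's third-order cumulants, and the effect of truncation by higher moments and the Cauchy–Schwarz inequality. For the estimator, the local limit theorem gives the variance, and a separate uniform bound on the kernel gives Lindeberg's condition. No other proof of these theorems appears to have been published.

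The substitution used below is classical in dimension one. For an IG variable $X$ with mean $\mu$, a suitable multiple of $(X-\mu)/\sqrt X$ has a chi-square distributed square (Shuster, 1968) and a skewed normal density (Chhikara and Folks, 1974). Joe, Seshadri and Arnold (2012) used this fact to construct multivariate IG laws different from Minami's; see also Jones (2016). The cancellation of odd terms is a familiar feature of such skewed densities (Azzalini and Capitanio, 2003). Bounding probability metrics by the Kullback–Leibler divergence is also standard (Gibbs and Su, 2002).

### 1.2 Contributions and motivations

The contribution of this paper is to apply that substitution to the whole MIG vector, and to observe that it makes the estimates just described unnecessary.

The main result is Theorem 2.4, the probability metric bound of BDGO. It is proved for every dimension and all parameter values, with a Hellinger constant within a factor $\sqrt2$ of the best possible. The entire proof consists of a Jacobian computation (Appendix A.1) and a symmetry argument (Appendix A.2).

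The same Jacobian yields the asymptotic normality of the estimator (Theorem 3.3). One limit for the moments of the kernel replaces both the local limit theorem and the uniform bound.

The local limit theorem is thus no longer needed for either result. It is included so that all five theorems of BDGO are covered. Its proof is their Taylor expansion, and no simplification is claimed there. Its remainder needs a correction when $d\ge2$; see Remark 2.1.

### 1.3 Outline

Section 1.4 sets up the change of variables. Section 2 states the normal approximations, numbered as in BDGO, and Section 3 treats the estimator. Section 4 concludes. The proofs are in Appendices A and B, and one technical lemma is in Appendix C.

### 1.4 Notation and basic properties

Write $\|\cdot\|$ for the Euclidean and spectral norms, $|\cdot|$ for the determinant of a matrix, and $\phi$ for the standard normal density on $\mathbb R^d$. Matrix square roots are symmetric, and $\rightsquigarrow$ denotes convergence in law. For $\beta\in\mathbb R^d\setminus\{0\}$, let $\mathcal H(\beta)=\{x\in\mathbb R^d:\beta^\top x>0\}$.

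**Definition 1.1 (MIG distribution).** For $\xi\in\mathcal H(\beta)$ and a positive definite matrix $\Omega$, the law $\mathrm{MIG}(\beta,\xi,\Omega)$ has density $k=k_{\beta,\xi,\Omega}$ equal to

$$
k(x)=\frac{\beta^\top\xi\,|\Omega|^{-1/2}}{(2\pi)^{d/2}(\beta^\top x)^{d/2+1}}\exp\left\{-\frac{(x-\xi)^\top\Omega^{-1}(x-\xi)}{2\beta^\top x}\right\}
$$

on $\mathcal H(\beta)$, and to zero elsewhere.

Put

$$
\Sigma=(\beta^\top\xi)\,\Omega,\qquad a=\frac{\Sigma^{1/2}\beta}{\beta^\top\xi},\qquad \varepsilon=\|a\|=\sqrt{\frac{\beta^\top\Omega\beta}{\beta^\top\xi}},
$$

and

$$
\delta_x=\Sigma^{-1/2}(x-\xi),\qquad t_x=\frac{\beta^\top x}{\beta^\top\xi}=1+a^\top\delta_x .
$$

On $\mathcal H(\beta)=\{x:t_x>0\}$, the density $k$ and the $\mathcal N_d(\xi,\Sigma)$ density $q$ then read

$$
k(x)=|\Sigma|^{-1/2}\,t_x^{-d/2-1}\,\phi\big(\delta_x/\sqrt{t_x}\big),\qquad q(x)=|\Sigma|^{-1/2}\phi(\delta_x). \tag{1.1}
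$$

Their log-ratio is denoted by $\mathrm{LR}(x)=\ln\{k(x)/q(x)\}$.

Formula (1.1) suggests taking $w=\delta_x/\sqrt{t_x}$ as the new variable. To express $x$ in terms of $w\in\mathbb R^d$, define

$$
u(w)=\operatorname{arsinh}(a^\top w/2),\qquad \Psi(w)=\xi+e^{u(w)}\,\Sigma^{1/2}w .
$$

Throughout, $W\sim\mathcal N_d(0,I_d)$ and $U=u(W)$. Note that

$$
U\text{ is an odd function of }W,\qquad |U|\le|a^\top W|/2. \tag{1.2}
$$

**Proposition 1.1 (Change of variables).** *The map $\Psi$ is a diffeomorphism from $\mathbb R^d$ onto $\mathcal H(\beta)$, and*

$$
k\{\Psi(w)\}=|\Sigma|^{-1/2}e^{-(d+2)u(w)}\phi(w). \tag{1.3}
$$

*For a measurable function $g$, one has*

$$
\int_{\mathcal H(\beta)}g(x)k(x)\,\mathrm dx=\mathsf E\big[(1-\tanh U)\,g\{\Psi(W)\}\big] \tag{1.4}
$$

*whenever $g\ge0$ or either side converges absolutely.*

## 2. Normal approximations

For laws $\mathsf P$ and $\mathsf Q$ with densities $k$ and $q$, the Hellinger distance and the Kullback–Leibler divergence are given by

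$$
\mathfrak H^2(\mathsf P,\mathsf Q)=\int(\sqrt k-\sqrt q)^2,\qquad \mathrm{KL}(\mathsf P\,\|\,\mathsf Q)=\int k\ln(k/q).
$$

The upper bounds below remain true under the convention that halves $\mathfrak H^2$.

### 2.1 The univariate case

For $\mu,\lambda>0$, the law $\mathrm{IG}(\mu,\lambda)$ corresponds to $d=\beta=1$, $\xi=\mu$ and $\Omega=\mu^2/\lambda$. Hence $\Sigma=\mu^3/\lambda$ and $a=\sqrt{\mu/\lambda}$. The next two statements are special cases of those in Section 2.2.

**Theorem 2.1 (Local limit theorem).** *If $|\delta_x|<\sqrt{\lambda/\mu}$, then*

$$
\mathrm{LR}(x)=\sum_{j=1}^\infty\left(\frac3{2j}-\frac{\delta_x^2}2\right)\big(-\delta_x\sqrt{\mu/\lambda}\big)^j .
$$

*For fixed $N\ge1$ and $\tau>0$, the sum over $j\ge N$ is $\mathcal O\{(\mu/\lambda)^{N/2}\}$ as $\lambda/\mu\to\infty$, uniformly for $|\delta_x|\le\tau$.*

**Theorem 2.2 (Probability metric bounds).** *For all $\mu,\lambda>0$,*

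$$
\mathfrak H\big\{\mathrm{IG}(\mu,\lambda),\,\mathcal N(\mu,\mu^3/\lambda)\big\}\le\frac{\sqrt3}{2}\sqrt{\mu/\lambda}.
$$

*The other metrics listed in Theorem 2.4 obey the same bound.*

### 2.2 The multivariate case

BDGO use the scaling $\xi=\mu\xi_0$ and $\Omega=\omega\Omega_0$, where $\mu,\omega>0$ and $\beta,\xi_0,\Omega_0$ are fixed. Then

$$
\varepsilon^2=\frac{\beta^\top\Omega_0\beta}{\beta^\top\xi_0}\cdot\frac\omega\mu, \tag{2.1}
$$

and their closed bulk of radius $\tau$ is $B(\tau)=\{x\in\mathcal H(\beta):|a^\top\delta_x|\le\tau\sqrt{\omega/\mu}\}$.

**Theorem 2.3 (Local limit theorem).** *If $y=a^\top\delta_x$ satisfies $|y|<1$, then*

$$
\mathrm{LR}(x)=\sum_{j=1}^\infty\left(\frac{d+2}{2j}-\frac{\|\delta_x\|^2}2\right)(-y)^j .
$$

*For $N\ge1$, the sum $R_N(x)$ over $j\ge N$ satisfies*

$$
|R_N(x)|\le\frac{d+2+\|\delta_x\|^2}{2}\cdot\frac{|y|^N}{1-|y|}.
$$

*In particular, for fixed $N$ and $\tau$, one has $R_N(x)=\mathcal O\{(1+\|\delta_x\|^2)(\omega/\mu)^{N/2}\}$ as $\mu/\omega\to\infty$, uniformly on $B(\tau)$.*

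**Remark 2.1.** BDGO state the last estimate without the factor $1+\|\delta_x\|^2$. This is harmless when $d=1$, or wherever $\delta_x$ stays bounded. When $d\ge2$, however, $B(\tau)$ is an unbounded slab. Keeping $y\ne0$ fixed and letting $\|\delta_x\|\to\infty$ in (A.1) below shows that $R_N$ is unbounded on it. The factor therefore cannot be dropped.

The main result is global, and its proof does not use Theorem 2.3.

**Theorem 2.4 (Probability metric bounds).** *Let $\mathsf P=\mathrm{MIG}(\beta,\xi,\Omega)$ and $\mathsf Q=\mathcal N_d(\xi,\Sigma)$. Then*

$$
\mathfrak H^2(\mathsf P,\mathsf Q)\le\mathrm{KL}(\mathsf P\,\|\,\mathsf Q)=(d+2)\,\mathsf E(U\tanh U)\le\frac{d+2}{4}\,\varepsilon^2 . \tag{2.2}
$$

*In particular, if $\xi=\mu\xi_0$ and $\Omega=\omega\Omega_0$, then for all $\mu,\omega>0$,*

$$
\mathfrak H(\mathsf P,\mathsf Q)\le C\sqrt{\omega/\mu},\qquad C=\frac12\sqrt{\frac{(d+2)\,\beta^\top\Omega_0\beta}{\beta^\top\xi_0}} . \tag{2.3}
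$$

*The total variation, discrepancy, Kolmogorov, Lévy and Prokhorov metrics also satisfy (2.3).*

**Remark 2.2.** The Hellinger bound is close to optimal. Use $\delta=\delta_x$ as the variable, rotated so that $a=(\varepsilon,0,\dots,0)^\top$. For fixed $\delta$, Theorem 2.3 gives $\mathrm{LR}/\varepsilon\to\delta_1(\|\delta\|^2-d-2)/2$ as $\varepsilon\to0$. Since $\mathfrak H^2\ge\int_{\mathcal H(\beta)}(e^{\mathrm{LR}/2}-1)^2q$, Fatou's lemma yields

$$
\liminf_{\varepsilon\to0}\frac{\mathfrak H^2(\mathsf P,\mathsf Q)}{\varepsilon^2}\ge\frac1{16}\,\mathsf E\big\{W_1^2(\|W\|^2-d-2)^2\big\}=\frac{d+2}{8}.
$$

Thus the rate in (2.3) is exact, and $C$ cannot be reduced by a factor greater than $\sqrt2$.

## 3. MIG kernel density estimator on half-spaces

Let $X_1,\dots,X_n$ be independent observations with density $f$ on $\mathcal H(\beta)$. The estimator of BDGO is

$$
\hat f_{n,H}(\xi)=\frac1n\sum_{i=1}^nk_{\beta,\xi,H}(X_i),
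$$

where the bandwidth matrix $H=H(n)$ is positive definite and $\|H\|\to0$. In what follows, $\xi\in\mathcal H(\beta)$ is fixed, limits are taken as $n\to\infty$, and

$$
\sigma^2(\xi)=\frac{f(\xi)}{(4\pi\beta^\top\xi)^{d/2}} .
$$

**Proposition 3.1 (Pointwise bias).** *If $f$ is twice continuously differentiable with bounded Hessian $D^2f$, then*

$$
\mathsf E\hat f_{n,H}(\xi)-f(\xi)=\tfrac12\,\beta^\top\xi\,\operatorname{tr}\{HD^2f(\xi)\}+\mathrm o(\|H\|).
$$

**Proposition 3.2 (Kernel moments and pointwise variance).** *If $f$ is bounded, and is continuous at $\xi$, then for every $r\ge1$,*

$$
|H|^{(r-1)/2}\,\mathsf E\{k_{\beta,\xi,H}(X_1)^r\}\to\frac{f(\xi)}{r^{d/2}(2\pi\beta^\top\xi)^{(r-1)d/2}} . \tag{3.1}
$$

*Consequently, $n|H|^{1/2}\,\mathsf{Var}\{\hat f_{n,H}(\xi)\}\to\sigma^2(\xi)$.*

**Theorem 3.3 (Asymptotic normality).** *Suppose that $f(\xi)>0$ and $n^{1/2}|H|^{1/4}\to\infty$.*

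*(i) If $f$ is bounded, and is continuous at $\xi$, then*

$$
n^{1/2}|H|^{1/4}\big\{\hat f_{n,H}(\xi)-\mathsf E\hat f_{n,H}(\xi)\big\}\rightsquigarrow\mathcal N\{0,\sigma^2(\xi)\}.
$$

*(ii) If $f$ is twice continuously differentiable with bounded Hessian, and $n^{1/2}|H|^{1/4}\|H\|\to0$, then*

$$
n^{1/2}|H|^{1/4}\big\{\hat f_{n,H}(\xi)-f(\xi)\big\}\rightsquigarrow\mathcal N\{0,\sigma^2(\xi)\}.
$$

This contains Theorem 3.5 of BDGO, which further assumes that $f$ is Lipschitz in (i) and that $D^2f$ is uniformly continuous in (ii).

**Remark 3.1.** Propositions 3.1 and 3.2 give the pointwise mean squared error at once. Its integrated version, Corollary 3.4 of BDGO, is not reproved here because it needs a stronger hypothesis at the boundary.

Indeed, take $d=\beta=1$, $H=h$ and $f(x)=e^{-x}$. The assumptions of that corollary hold: $f''$ is bounded and uniformly continuous, and both $x^{-1/2}f(x)$ and $x^2f''(x)^2$ are integrable. Substituting $\xi=x+s\sqrt{hx}$, and using $\xi^2\ge hxs^2$ for $s>0$, gives

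$$
\int_0^\infty k_{1,\xi,h}(x)^2\,\mathrm d\xi\ge h^{1/2}x^{-3/2}\int_0^\infty s^2\phi(s)^2\,\mathrm ds .
$$

The right-hand side is not integrable against $f$, so $\mathsf E\int\hat f_{n,h}^{\,2}=\infty$. As $f$ is square integrable, the mean integrated squared error is infinite for all $n$ and $h$. For other boundary defects of univariate IG kernels, see Igarashi and Kakizawa (2014).

## 4. Conclusion and outlook

In the variable $w$, the MIG law is the standard Gaussian law reweighted by $1-\tanh u(w)$. The fact that $u$ is odd gives the probability metric bounds. The fact that $u$ tends to zero with the bandwidth gives the pointwise theory of the estimator. A natural next step is to apply (1.4) to the integrated risk, under boundary conditions that exclude the example of Remark 3.1.

## Appendix A: Proofs of the normal approximations

### A.1 Proof of Proposition 1.1

Write $u=u(w)$, so that $a^\top w=2\sinh u$. If $x=\Psi(w)$, then

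$$
\delta_x=e^uw,\qquad t_x=1+2e^u\sinh u=e^{2u}.
$$

Hence $x\in\mathcal H(\beta)$ and $w=\delta_x/\sqrt{t_x}$, and (1.3) follows from (1.1).

Conversely, given $x\in\mathcal H(\beta)$, the vector $w=\delta_x/\sqrt{t_x}$ satisfies $a^\top w=\sqrt{t_x}-1/\sqrt{t_x}$. Thus $e^u=\sqrt{t_x}$ and $\Psi(w)=x$. So $\Psi$ is a smooth bijection onto $\mathcal H(\beta)$.

Its derivative is $e^u\Sigma^{1/2}\{I_d+wa^\top/(2\cosh u)\}$. Since $|I_d+wv^\top|=1+v^\top w$, its Jacobian equals

$$
|\Sigma|^{1/2}e^{du}(1+\tanh u)>0 .
$$

The product of this Jacobian and (1.3) is $e^{-2u}(1+\tanh u)\phi(w)=(1-\tanh u)\phi(w)$, which proves (1.4). ∎

### A.2 Proof of Theorems 2.2 and 2.4

By (1.3) and $q\{\Psi(w)\}=|\Sigma|^{-1/2}\phi(e^uw)$,

$$
\mathrm{LR}\{\Psi(W)\}=-(d+2)U+\tfrac12(e^{2U}-1)\|W\|^2 .
$$

Take $g=\mathrm{LR}$ in (1.4). As $(e^{2U}-1)(1-\tanh U)=2\tanh U$, one gets

$$
\mathrm{KL}(\mathsf P\,\|\,\mathsf Q)=\mathsf E\big\{(d+2)\,U\tanh U-(d+2)\,U+\|W\|^2\tanh U\big\}.
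$$

By (1.2), all three terms are integrable, and the last two are odd in $W$. Therefore

$$
\mathrm{KL}(\mathsf P\,\|\,\mathsf Q)=(d+2)\,\mathsf E(U\tanh U)\le(d+2)\,\mathsf E(U^2)\le\frac{d+2}4\,\|a\|^2 .
$$

It remains to recall the usual comparisons between metrics. The inequality $1-e^{-s}\le s$ gives

$$
\mathfrak H^2(\mathsf P,\mathsf Q)=2\int_{\mathcal H(\beta)}\big(1-e^{-\mathrm{LR}/2}\big)k\le\mathrm{KL}(\mathsf P\,\|\,\mathsf Q).
$$

This proves (2.2), and (2.3) follows from (2.1). Next, by the Cauchy–Schwarz inequality,

$$
\sup_A|\mathsf P(A)-\mathsf Q(A)|=\tfrac12\int|\sqrt k-\sqrt q|\,(\sqrt k+\sqrt q)\le\mathfrak H(\mathsf P,\mathsf Q).
$$

The left-hand side is the total variation distance. It dominates the other four metrics by their definitions, which only restrict the class of sets $A$ or allow the sets to be enlarged. Theorem 2.2 is the case $d=1$, $\varepsilon^2=\mu/\lambda$. ∎

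### A.3 Proof of Theorems 2.1 and 2.3

By (1.1), with $t_x=1+y$,

$$
\mathrm{LR}(x)=-\frac{d+2}2\ln(1+y)+\frac{\|\delta_x\|^2}2\cdot\frac y{1+y}.
$$

As in BDGO, the logarithmic and geometric series give the expansion. Its tail is

$$
R_N(x)=\frac{d+2}2\sum_{j\ge N}\frac{(-y)^j}j-\frac{\|\delta_x\|^2}2\cdot\frac{(-y)^N}{1+y}, \tag{A.1}
$$

and the bound follows from the triangle inequality. For Theorem 2.1, take $d=1$ and $y=\delta_x\sqrt{\mu/\lambda}$. ∎

## Appendix B: Proofs of the asymptotics for the MIG kernel density estimator

The notation of Section 1.4 is used with $\Omega=H$. As $\|H\|\to0$, one has $a\to0$ and $\Sigma\to0$. Hence, for every value of $W$,

$$
U\to0,\qquad\Psi(W)\to\xi . \tag{B.1}
$$

### B.1 Proof of Proposition 3.1

Let $Y\sim\mathrm{MIG}(\beta,\xi,H)$, so that $\mathsf E\hat f_{n,H}(\xi)=\mathsf Ef(Y)$. By (1.4) and oddness,

$$
\mathsf E(\delta_Y)=\mathsf E(W/\cosh U)=0,\qquad\mathsf E(\delta_Y\delta_Y^\top)=\mathsf E\{(1+\tanh U)WW^\top\}=I_d .
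$$

This recovers Minami's formulas $\mathsf E(Y)=\xi$ and $\mathsf{Var}(Y)=\Sigma$.

Write the remainder of the second-order Taylor expansion of $f$ at $\xi$ as $\rho(x)\|x-\xi\|^2$, with $\rho(\xi)=0$. The function $\rho$ is bounded, and is continuous at $\xi$. By (1.4) again,

$$
\mathsf Ef(Y)-f(\xi)-\tfrac12\operatorname{tr}\{\Sigma D^2f(\xi)\}=\mathsf E\big[(1+\tanh U)\,\rho\{\Psi(W)\}\,W^\top\Sigma W\big].
$$

In absolute value, the right-hand side is at most $2\|\Sigma\|\,\mathsf E\big[\|W\|^2\,|\rho\{\Psi(W)\}|\big]$. This is $\mathrm o(\|H\|)$ by (B.1) and dominated convergence. ∎

### B.2 Proof of Proposition 3.2

Take $g=k^{r-1}f$ in (1.4) and use (1.3):

$$
|\Sigma|^{(r-1)/2}\,\mathsf E\{k(X_1)^r\}=\mathsf E\big[(1-\tanh U)\,e^{-(r-1)(d+2)U}\phi(W)^{r-1}f\{\Psi(W)\}\big].
$$

Once $\|a\|\le2$, (1.2) bounds the quantity in brackets by the integrable variable $2\|f\|_\infty e^{(r-1)(d+2)\|W\|}$. By (B.1), the right-hand side therefore converges to

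$$
f(\xi)\int_{\mathbb R^d}\phi^r=f(\xi)\,r^{-d/2}(2\pi)^{-(r-1)d/2}.
$$

Since $|\Sigma|=(\beta^\top\xi)^d|H|$, this is (3.1). The cases $r=2$ and $r=1$, together with $|H|\to0$, give

$$
n|H|^{1/2}\,\mathsf{Var}\{\hat f_{n,H}(\xi)\}=|H|^{1/2}\,\mathsf E\{k(X_1)^2\}-|H|^{1/2}\{\mathsf Ek(X_1)\}^2\to\sigma^2(\xi).\qquad∎
$$

### B.3 Proof of Theorem 3.3

Recall Lyapunov's theorem (Billingsley, 1995, Theorem 27.3). For each $n$, let $Z_{n1},\dots,Z_{nn}$ be independent and centered. If $\sum_i\mathsf E(Z_{ni}^2)\to\sigma^2\in(0,\infty)$ and $\sum_i\mathsf E|Z_{ni}|^3\to0$, then $\sum_iZ_{ni}\rightsquigarrow\mathcal N(0,\sigma^2)$.

Apply it to $Z_{ni}=n^{-1/2}|H|^{1/4}\{k(X_i)-\mathsf Ek(X_i)\}$. The variances sum to $\sigma^2(\xi)+\mathrm o(1)$ by Proposition 3.2. By (3.1) with $r=3$,

$$
\sum_{i=1}^n\mathsf E|Z_{ni}|^3\le8\,n^{-1/2}|H|^{3/4}\,\mathsf E\{k(X_1)^3\}=\mathcal O\big(n^{-1/2}|H|^{-1/4}\big)\to0 .
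$$

This proves (i).

Under the assumptions of (ii), $f$ is bounded by Lemma C.1, so (i) applies. By Proposition 3.1, the rescaled bias is $\mathcal O(n^{1/2}|H|^{1/4}\|H\|)$, which tends to zero. ∎

## Appendix C: A technical lemma

The following fact is needed only because Theorem 3.3(ii) does not assume that $f$ is bounded.

**Lemma C.1.** *A twice continuously differentiable density $f$ on $\mathcal H(\beta)$ with $M=\sup\|D^2f\|<\infty$ is bounded.*

*Proof.* Let $x\in\mathcal H(\beta)$ and $\nu=\beta/\|\beta\|$. The unit ball centered at $x+\nu$, of volume $v_d$, lies in $\mathcal H(\beta)$. Averaging Taylor's formula over this ball removes the linear term and gives $f(x+\nu)\le1/v_d+M/2$. Taylor's formula at $x+\nu$, in the directions $\pm\nu$, then gives

$$
f(x)\le f(x)+f(x+2\nu)\le2f(x+\nu)+M\le2/v_d+2M.\qquad∎
$$
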